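# Averaging Transformed $\ell_1$ over Its Shape Parameter: Robust PCA without Spurious Stationary Points Where Convex Penalties Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave spectral penalties such as the transformed $\ell_1$ (TL1) are meant to succeed where the nuclear norm fails. Their guarantees, however, mostly concern global minimizers, neighborhoods of the truth, or designs for which the nuclear norm is already consistent. We prove a global guarantee outside these regimes. Averaging TL1 over its shape parameter gives the classical log-determinant penalty. Suppose that some unknown rows and columns, called anchors, carry the rank of the matrix and are sampled at a small positive rate. Elsewhere the sampling may be adversarial or absent. Then the robust PCA objective built from the averaged penalty has exactly one stationary point, the true matrix, even under adversarial sparse corruption. A first-order method converges to it from every initialization in polynomial time. Under noise, and for bounded rank and conditioning, every stationary point attains the fast rate. The same model contains instances on which every convex penalty invariant under signed permutations of rows and columns has relative error at least $1/2$. For fully observed anchors we also show that logarithmic growth of the penalty is necessary, that no single TL1 parameter suffices, and that in rank one the anchors themselves are necessary.

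**Keywords:** Robust principal component analysis, Transformed $\ell_1$ regularization, Log-determinant heuristic, Non-uniform sampling, Optimization landscape.

## 1 Introduction

Robust principal component analysis (RPCA) separates a partially observed matrix into a low-rank part and a sparse part. The standard estimator penalizes the nuclear norm of the first and the $\ell_1$ norm of the second [2, 3]. Concave functions of the singular values approximate the rank more closely, and they often perform better in experiments. Examples include the log-determinant [5, 6] and TL1 [4]. Zhao, Zhang, Wang and Lou [1] applied TL1 to both components. They reported gains under non-uniform sampling and gave error bounds for the global minimizer that are comparable to those of the convex estimator.

The reason to use such a penalty is the hope that a *computable* solution is correct when the convex solution is wrong. Existing theory says little about this. Null space conditions describe global minimizers [7]. Guarantees for all stationary points rely on restricted strong convexity [8, 9], under which the convex estimator is consistent too. For reweighted least squares on the log-determinant, the known convergence is local [10]. Liu et al. [11] show that the truth is a critical point of a nonconvex program under weak sampling conditions, but they do not exclude other critical points. Provable gains are known for two-step reweighting of sparse vectors [12], and for a measurement-dependent Bayesian cost in a special rank-one model [13]. To our knowledge, no spectral penalty has been shown to be free of spurious stationary points in a random sampling model where the nuclear norm is inconsistent.

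An experiment in [1] suggests where to look. In one non-uniform design the convex estimator has relative error about $0.6$ and twice the true rank, even without noise, and TL1 does only slightly better. Section 4 explains these numbers: that design samples only a *cross* of rows and columns and leaves a large block empty. Such patterns also arise in data integration [15] and causal panel data [17]. When the cross is known, skeleton decompositions can exploit it [14, 15, 16]. We ask whether one penalty, given neither the cross nor the exact rank, can do the same by local search.

Our **contributions** are as follows.

1. **Global landscape:** The average of TL1 over its shape parameter has a unique stationary point whenever the observations contain a suitable cross. This persists when the cross is sparsely sampled and the data are adversarially corrupted (Theorems 1 and 2).
2. **Algorithms and rates:** Two standard local methods converge from every initialization (Corollary 1). Under noise, every stationary point obeys a fast error bound that vanishes with the noise level (Theorem 3).
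3. **Separation from convex penalties:** Every convex penalty invariant under signed permutations of rows and columns fails on instances covered by these results (Theorem 4).
4. **Necessity:** The conclusion of Theorem 1 forces logarithmic growth of the penalty. In rank one it also forces the pattern to contain a cross (Theorems 5 and 6).

## 2 Proposed approach

### 2.1 Problem setup

Let $L_0=U\Sigma V^\top\in\mathbb R^{m_1\times m_2}$ be the compact singular value decomposition (SVD) of a fixed matrix of rank $r$. We observe
$$Y_{kl}=(L_0+S_0+\Xi)_{kl},\qquad (k,l)\in\Omega .$$
The corruption $S_0$ is supported on a set $\tilde\Omega\subseteq\Omega$ and has arbitrary magnitudes, and $\Xi$ is noise. For a set $I$ of rows and a set $J$ of columns, the *cross* is the set of entries $(k,l)$ with $k\in I$ or $l\in J$. We call these rows and columns *anchors*.

**Notations:** Put $m=m_1\wedge m_2$, $M=m_1\vee m_2$, $d=m_1+m_2$ and $\bar m=\sqrt{m_1m_2}$. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, padded with zeros. The norms $\|A\|$, $\|A\|_*$, $\|A\|_F$ are the spectral, nuclear and Frobenius norms, while $\|A\|_1$ and $\|A\|_\infty$ are entrywise. The matrices $\mathcal P_\Omega A$ and $A_\times$ keep the entries of $A$ on $\Omega$ and on the cross, respectively, and vanish elsewhere. We write $P_I,P_J$ for coordinate projections and $\mathrm{Id}$ for the identity. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ are universal.

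### 2.2 Problem formulation

The TL1 penalty with shape parameter $t$ is $\Phi_t(X)=\sum_j (t+1)\sigma_j(X)/(t+\sigma_j(X))$. We average it over all shapes above a level $a>0$:
$$F_a(X)=a\int_a^\infty \Phi_t(X)\,\frac{dt}{t(t+1)}=a\sum_j\log\Big(1+\frac{\sigma_j(X)}a\Big).$$
This is the log-determinant penalty of [5, 6]. For the sparse part we keep TL1, normalized as $g(s)=a_2|s|/(a_2+|s|)$. The value $a_2=\infty$ means $g(s)=|s|$.

Let $\mathcal B=\{X:\|X\|_\infty\le\zeta\}$. We study
$$Q(X)=F_a(X)+\lambda\sum_{(k,l)\in\Omega}g(Y_{kl}-X_{kl}),\qquad X\in\mathcal B,\tag{1}$$
with sparse component $\mathcal P_\Omega(Y-X)$. We also study the least-squares form corresponding to [1],
$$Q'(X,S)=\tfrac12\|\mathcal P_\Omega(Y-X-S)\|_F^2+\lambda_1F_a(X)+\lambda_2\sum_{(k,l)\in\Omega}g(S_{kl}),\qquad X\in\mathcal B.\tag{2}$$

The function $H_a=\|\cdot\|_*-F_a$ is convex with $(1/a)$-Lipschitz gradient [23]. Likewise $|s|-g(s)$ is convex with $(2/a_2)$-Lipschitz derivative. Each objective above is therefore a difference $P-H$ of a convex function and a smooth convex function. Its subdifferential is $\partial P-\nabla H$.

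A point $X$ of a convex set $\mathcal C$ is *stationary* if some subgradient $G$ at $X$ satisfies $\langle G,X'-X\rangle\ge0$ for all $X'\in\mathcal C$. Every local minimizer is stationary.

For an SVD $X=\sum_j\sigma_jp_jq_j^\top$, put $\eta_j=\eta_j(X)=\sigma_j/(a+\sigma_j)$. Then $\partial F_a(X)$ consists of the matrices
$$\Lambda=\sum_{\sigma_j>0}(1-\eta_j)p_jq_j^\top+W,\qquad \|W\|\le1,\quad W^\top X=0,\quad WX^\top=0.\tag{3}$$

### 2.3 Numerical algorithms

For (1), take $P(X)=\|X\|_*+\lambda\|\mathcal P_\Omega(Y-X)\|_1$ and $H=P-Q$. Both methods below start from any $X^0\in\mathcal B$.

**Algorithm 1** (difference-of-convex iteration [24]). Choose
$$X^{t+1}\in\arg\min_{X\in\mathcal B}\{P(X)-\langle\nabla H(X^t),X\rangle\}.$$

**Algorithm 2** (subgradient method with geometric steps [25]). Choose $G^t\in\partial Q(X^t)$ and obtain $X^{t+1}$ by clipping the entries of $X^t-s_tG^t$ to $[-\zeta,\zeta]$. Each step costs one SVD. The step sizes $s_t$ are given in Appendix A.3.

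## 3 Theoretical properties

The results for sampled anchors use three assumptions. The sets $I$ and $J$ enter only the analysis.

**Assumption 1.** For some $\beta\in(0,1]$, we have $U^\top P_IU\succeq\beta\,\mathrm{Id}$ and $V^\top P_JV\succeq\beta\,\mathrm{Id}$.

**Assumption 2.** The rows of $U$ and $V$ have squared norms at most $\mu r/m_1$ and $\mu r/m_2$, respectively. Moreover $\|L_0\|_\infty\le\zeta$ and $\sigma_r(L_0)\ge\sigma_*>0$. We fix $\tau\ge\max\{\mu r,\ \zeta\bar m/\sigma_*\}$.

**Assumption 3.** The set $\Omega$ contains a set $\Omega_0$ that includes each entry of the cross independently with probability $p$. The set $\tilde\Omega$ has at most $\alpha pm_2$ entries in each row and at most $\alpha pm_1$ in each column.

Assumption 3 covers independent sampling with probabilities at least $p$ on the cross and arbitrary probabilities, possibly zero, elsewhere. A lower bound on all sampling probabilities, as imposed in [1, 3], corresponds to $\beta=1$. If $\zeta$ and $\sigma_*$ are tight, one may take $\tau=\mu r\kappa$, where $\kappa$ is the condition number of $L_0$. All proofs are in Appendix A.

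### 3.1 Stationary points and error bounds

The first theorem is deterministic and needs none of the three assumptions.

**Theorem 1** (Fully observed anchors). *Suppose the $I\times J$ submatrix $A$ of $L_0$ has rank $r$, and let $0<a\le\sigma_r(A)/12$. If $X\ne L_0$ agrees with $L_0$ on the cross, then*
$$\langle\Lambda,X-L_0\rangle\ \ge\ \frac a2\sum_{j>r}\frac{\sigma_j(X)}{a+\sigma_j(X)}\ >0\qquad\text{for all }\Lambda\in\partial F_a(X).$$
*Consequently, let $\mathcal C$ be any convex set that contains $L_0$ and whose members agree with $L_0$ on the cross. Then $L_0$ is the unique minimizer and the only stationary point of $F_a$ on $\mathcal C$.*

No incoherence or condition number appears, and the missing block may cover almost the whole matrix. The set $\mathcal C$ may encode further observations, a box, or linear structure such as the Hankel form. The range of $a$ is optimal up to the factor $12$ (Appendix A.2).

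Our main result allows the cross to be sparsely sampled and corrupted.

**Theorem 2** (Sampled anchors and corruptions). *There are universal constants $C_0,C_1,c_0,c_1>0$ with the following property. Suppose Assumptions 1–3 hold with*
$$pm\ge C_0\,\beta^{-6}\tau^2\log d,\qquad \alpha\le c_0\,\beta^5\tau^{-2}.\tag{4}$$
*Take $a=\beta\sigma_*/12$, $a_2\ge3\zeta$ and $\lambda=C_1\tau/(\beta^2p\bar m)$. With probability at least $1-1/d$ over $\Omega_0$, the following holds simultaneously for all admissible $\Omega,S_0$ and all $\Xi$. For every $X\in\mathcal B$ and every $G\in\partial Q(X)$,*
$$\langle G,X-L_0\rangle\ \ge\ c_1\max\Big\{\frac{\|X-L_0\|_F}{\sqrt d},\ \frac{\beta^3\|X-L_0\|_1}{\tau\bar m}\Big\}-3\lambda\|\mathcal P_\Omega\Xi\|_1.\tag{5}$$
*In particular:*

*(i) If $\Xi=0$, then $L_0$ is the only stationary point of (1), and its sparse component is $S_0$.*

*(ii) In general, every stationary point $\hat L$ satisfies $\|\hat L-L_0\|_1\lesssim\tau^2\beta^{-5}p^{-1}\|\mathcal P_\Omega\Xi\|_1$.*

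For bounded $\tau$ and $1/\beta$, it suffices that $\Omega_0$ has $O(d\log d)$ entries, and $\alpha$ may be a constant. The other observations and the corruptions may be chosen after seeing $L_0$ and $\Omega_0$. Part (i) gives exact recovery of both components, and hence of the rank and the support. The bounds of [1] do not give this in the noise-free case.

**Corollary 1** (Global convergence). *On the event of Theorem 2, let $\Xi=0$ and $X^0\in\mathcal B$. Algorithm 1 reaches $L_0$ exactly within $O(d^4)$ iterations and stays there. Algorithm 2 attains $\|X^t-L_0\|_F\le\varepsilon\zeta\bar m$ after $O(d^3\log(2/\varepsilon))$ iterations, for every $\varepsilon\in(0,1)$.*

For random noise, the least-squares form gives a consistent estimator.

**Theorem 3** (Fast rate at every stationary point). *Suppose Assumptions 1–3 hold, and $\Omega$ has at most $\nu pm_2$ entries per row and $\nu pm_1$ per column. Let $\Xi$ have i.i.d. $N(0,\sigma^2)$ entries independent of $\Omega$, with $\sigma>0$. There are constants $K_0,K_1,K_2$, depending only on $(\tau,\beta,\nu)$, with the following property. Suppose $pm\ge K_0\log d$ and $\alpha\le1/K_0$, and take*
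$$a=\frac{\beta\sigma_*}{12},\qquad\lambda_2=32\sigma\sqrt{\log d},\qquad a_2\ge2\zeta+\lambda_2,\qquad\lambda_1=K_1\lambda_2\,p\bar m\Big(\alpha+\frac1{\sqrt{pm}}\Big).$$
*Then, with probability at least $1-4/d$, every stationary point $(\hat L,\hat S)$ of (2) satisfies*
$$\frac{\|\hat L-L_0\|_F^2}{m_1m_2}\le K_2\,\sigma(\sigma\vee\zeta)\Big(\frac1{pm}+\alpha^2\Big)\log d .$$

With $n=pm_1m_2$, the first term has order $d\log d/n$. This is the fast rate stated in [1] for a global minimizer when all sampling probabilities are bounded below. Here it holds at every stationary point, with most probabilities allowed to vanish.

**Remark 1.** We do not claim that the powers of $\tau$ and $\beta$ in (4) are optimal. For $\beta=1$ the conditions read $pm\gtrsim\mu^2r^2\kappa^2\log d$ and $\alpha\lesssim(\mu r\kappa)^{-2}$. Polynomial requirements of this kind are usual for factorized landscapes [18] and robust nonconvex completion [19]. Under uniform sampling without corruption, the optimal sample size is attainable by other methods [20].

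### 3.2 Necessity of the penalty and of the anchors

Call a convex function $\mathcal R:\mathbb R^{m_1\times m_2}\to\mathbb R$ *symmetric* if it is invariant under permutations and sign changes of rows and of columns, and $0$ is its unique minimizer. Examples are all unitarily invariant norms, the max norm, and their sums.

**Theorem 4** (Convex penalties fail). *Let $|I|\le m_1/2$ and $|J|\le m_2/2$. Let $L_0=uv^\top$, where $u$ equals $1$ on $I$ and $5$ elsewhere, and $v$ equals $1$ on $J$ and $5$ elsewhere. Let $\Omega$ be any subset of the cross, and let $S_0=\Xi=0$. Let $\mathcal R$ be symmetric, and let $\ell$ be any loss with values in $[0,\infty]$ and $\ell(0)=0$. Then every minimizer $\hat L$ of $\mathcal R(X)+\ell(\mathcal P_\Omega(Y-X))$ over $\mathcal B$, for any $\zeta\in[25,\infty]$, satisfies*
$$\|\hat L-L_0\|_F\ge\tfrac12\|L_0\|_F .$$

For $|I|=m_1/2$, $|J|=m_2/2$ and $\zeta=25$, this matrix satisfies Assumptions 1 and 2 with $\beta=1/26$ and $\tau=2$. Local search on (1) thus recovers it exactly from $O(d\log d)$ entries, whereas symmetric convex penalties fail even when given the entire cross. Penalties weighted according to the sampling pattern, such as that of [21], fall outside Theorem 4. Reweighting only the loss, as in [22], is covered.

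Concavity alone does not give the conclusion of Theorem 1. Write
$$X_b(x)=\begin{pmatrix}1&b\\ b&x\end{pmatrix}.$$
With $x$ hidden, the anchor submatrix is $A=(1)$ and the rank-one completion is $x=b^2$.

**Theorem 5** (Logarithmic growth is necessary).

*(i) Let $f$ be continuous and nondecreasing on $[0,\infty)$. Suppose that for every $b\ge1$, the only local minimizer of $\sum_jf(\sigma_j(X_b(x)))$ on $|x|\le b^2$ is $x=b^2$. Then $f(t)\asymp\log t$ as $t\to\infty$.*

*(ii) Let $L_0=\operatorname{diag}(X_{10}(10^2),X_{100}(10^4))$, and hide its entries $(2,2)$ and $(4,4)$. For every $a>0$ and every finite $\zeta\ge10^4$, the TL1 penalty $\Phi_a$ has a local minimizer other than $L_0$ among the completions in $\mathcal B$.*

Part (i) excludes all Schatten quasi-norms and all bounded penalties, including SCAD and MCP. Part (ii) shows that tuning TL1 to the instance does not repair it. By Theorem 1, $F_{1/12}$ has a unique stationary point on all of these instances.

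Finally, in rank one we determine exactly which patterns have the property in Theorem 1.

**Theorem 6** (Anchors are necessary). *Suppose $\Omega$ meets every row and every column. The following are equivalent.*

*(i) $\Omega$ contains a full row and a full column.*

*(ii) For every rank-one $L_0$ without zero entries, every $\zeta\ge\|L_0\|_\infty$ and all sufficiently small $a$, the only local minimizer of $F_a$ on $\{X\in\mathcal B:\mathcal P_\Omega X=\mathcal P_\Omega L_0\}$ is $L_0$.*

Connectedness of the pattern therefore does not suffice, although it makes the rank-one completion unique. There is no conflict with Theorem 2, where $L_0$ is incoherent and $a$ is kept of order $\beta\sigma_*$.

## 4 The non-uniform experiment revisited

The non-uniform design of [1] gives weights $2$, $4$ and $1$ to $10\%$, $10\%$ and $80\%$ of the rows, and likewise of the columns. Each entry is scored by the product of its two weights and a random number in $[0,1]$, which we take to be uniform. The highest scores are observed.

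The expected fraction of scores above $t\in[1,2]$ is $0.36-0.125625\,t$. At sampling ratio $0.2$ the cutoff is therefore near $1.27$. No entry of the $80\%\times80\%$ block is observed, while each entry of the remaining cross is observed with probability above $1/3$.

Consider the idealization in which the cross is fully observed and $U^\top P_IU=V^\top P_JV=\beta\,\mathrm{Id}$ with $\beta<1/2$. Write $U=\sqrt\beta\,U_1+\sqrt{1-\beta}\,U_2$, where $U_1$ and $U_2$ have orthonormal columns supported on and off $I$. Split $V$ in the same way, and put $b=\sqrt{\beta(1-\beta)}$. The completion
$$X^\circ=L_0-(1-2\beta)\,U_2\Sigma V_2^\top$$
has singular values $(b\pm\beta)\sigma_j(L_0)$, so $\|X^\circ\|_*=2b\operatorname{tr}\Sigma$.

The matrix $U_1V_2^\top+U_2V_1^\top$ has spectral norm one and is supported on the cross. Its inner product with every completion is $2b\operatorname{tr}\Sigma$. Hence $X^\circ$ minimizes the nuclear norm. It has rank $2r$ and relative error $1-2\beta$.

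For $\beta=0.2$ this predicts an error of $0.6$. For $1000\times1000$ matrices, [1, Table 2] reports convex errors between $0.595$ and $0.603$, with ranks exactly $10$ and $20$ for $r=5$ and $r=10$. For fixed $r$ and growing dimension, Theorem 2 applies to this design whenever the corruption level satisfies (4). We have run no new simulations, and we do not claim that our constants cover the dimensions used in [1].

## 5 Conclusion and future work

Averaging TL1 over its shape parameter gives a nonconvex RPCA estimator that is computable in polynomial time and exact where all symmetric convex penalties are inconsistent. The mechanism is Lemma 1 below: for this penalty, moving toward a sufficiently well-conditioned skeleton approximation is a descent direction.

The optimal dependence on $r$, $\kappa$ and $\beta$ remains open. Theorem 5 also leaves open whether a single TL1 penalty succeeds from a carefully chosen initialization. We have not proved convergence of the ADMM scheme of [1].

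## Appendix A. Theoretical proofs

### A.1 Auxiliary lemmas

**Lemma 1** (Skeleton inequality). *Let $r\le m$, $B\in\mathbb R^{m_2\times r}$ and $C\in\mathbb R^{m_1\times r}$. Suppose $\|B\|\|C\|\le z$ and $0<az\le1/12$. Then, for every $X$ and every $\Lambda\in\partial F_a(X)$,*
$$\langle\Lambda,X-XBC^\top X\rangle\ge\frac a2\sum_{j>r}\eta_j-6a\,\|C^\top XB-\mathrm{Id}\|_* .$$

*Proof.* Put $\Delta=C^\top XB-\mathrm{Id}$ and $z_j=q_j^\top BC^\top p_j$. Then $|z_j|\le z$ and $\sum_j\sigma_jz_j=r+\operatorname{tr}\Delta$. Note that $(1-\eta_j)\sigma_j=a\eta_j$ and $\eta_j\sigma_j=\sigma_j-a\eta_j$. By (3),
$$\langle\Lambda,X\rangle=a\sum_j\eta_j,\qquad\langle\Lambda,XBC^\top X\rangle=a\sum_j\eta_j\sigma_jz_j=a\Big(r+\operatorname{tr}\Delta-a\sum_j\eta_jz_j\Big).$$

Define the $r\times r$ matrices
$$D=\operatorname{diag}(\sigma_j)_{j\le r},\quad D'=\operatorname{diag}(1-\eta_j)_{j\le r},\quad B_1=[q_1\cdots q_r]^\top B,\quad C_1=[p_1\cdots p_r]^\top C.$$
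Let $\Theta(T)=D'(\mathrm{Id}-DB_1TC_1^\top)$. The $j$th diagonal entry of $\Theta(\mathrm{Id})$ is $1-\eta_j-a\eta_jz_j$. Therefore
$$\frac1a\langle\Lambda,X-XBC^\top X\rangle=\sum_{j>r}\eta_j(1+az_j)-\operatorname{tr}\Delta-\operatorname{tr}\Theta(\mathrm{Id}).\tag{6}$$

Split $\sum_{j>r}\sigma_jp_jq_j^\top=X'+X''$, where $X'$ collects the $k$ terms with $\sigma_j>1/(4z)$. The terms of $X'$ have $\eta_j\ge3/4$, and those of $X''$ have $z\sigma_j\le\eta_j/3$. Similarly split $\Delta=\Delta'+\Delta''$, where $\Delta'$ collects the $k'\le4\|\Delta\|_*$ singular values above $1/4$.

Put $N=C^\top X''B-\Delta''$ and $T=(\mathrm{Id}-N)^{-1}$. Then $\|N\|\le1/2$ and $\|T\|\le2$. The definition of $\Delta$ gives
$$\mathrm{Id}-N-C_1^\top DB_1=C^\top X'B-\Delta'.$$
Hence $\mathrm{Id}-(TC_1^\top)(DB_1)$ has rank at most $k+k'$. Exchanging the two square factors preserves this rank, so $\operatorname{rank}\Theta(T)\le k+k'$.

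For $j\le r-k'$, Weyl's inequality gives $z\sigma_j\ge\sigma_j(\mathrm{Id}+\Delta)\ge3/4$. Thus all but at most $k'$ diagonal entries of $D'$ are at most $4az/3$, and the others are at most $1$. Also $\|D'D\|\le a$, so $\|D'DB_1TC_1^\top\|\le2az$. The nuclear norm of $\Theta(T)$ is the sum of its $k+k'$ largest singular values, and this sum is subadditive. It follows that
$$\|\Theta(T)\|_*\le k'+\tfrac43az\,k+2az(k+k').$$
Moreover,
$$\|\Theta(\mathrm{Id})-\Theta(T)\|_*\le az\|T-\mathrm{Id}\|_*\le2az\big(z\|X''\|_*+\|\Delta\|_*\big).$$
Adding these bounds and using $az\le1/12$ gives
$$\operatorname{tr}\Theta(\mathrm{Id})\le5az\sum_{j>r}\eta_j+5\|\Delta\|_*.$$
So (6) is at least $(1-6az)\sum_{j>r}\eta_j-6\|\Delta\|_*$, which proves the lemma. ∎

For the rest of this subsection, Assumptions 1 and 2 hold and $a=\beta\sigma_*/12$. Define
$$\tilde U=P_IU(U^\top P_IU)^{-1},\qquad\tilde V=P_JV(V^\top P_JV)^{-1}.$$
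Then $\tilde U^\top U=\tilde V^\top V=\mathrm{Id}$ and $\|\tilde U\|,\|\tilde V\|\le\beta^{-1/2}$. The rows of $\tilde U$ and $\tilde V$ have norms at most $\beta^{-1}\sqrt{\mu r/m_1}$ and $\beta^{-1}\sqrt{\mu r/m_2}$.

For $X\in\mathcal B$ and $E=X-L_0$, put
$$E_1=\tilde U^\top E,\quad E_2=E\tilde V,\quad E_0=\tilde U^\top E\tilde V,\quad R=(\mathrm{Id}-U\tilde U^\top)E(\mathrm{Id}-\tilde VV^\top).$$
The matrices $E_0,E_1,E_2$ depend only on $E_\times$, and
$$E=R+UE_1+E_2V^\top-UE_0V^\top.\tag{7}$$
We measure the error by
$$\rho=\sum_j\min\{\sigma_j(R),a\},\qquad y=\frac{\tau\|E_\times\|_1}{\beta^2\bar m},\qquad\mathcal E=\beta\rho+y .$$

We also use the norm
$$\|A\|_\sharp=\inf_{A=A_0+UA_1+A_2V^\top}\Big\{\|A_0\|_*+\sqrt{\tfrac{\mu r}M}\Big(\sum_l\|A_1e_l\|+\sum_k\|e_k^\top A_2\|\Big)\Big\},$$
whose dual is
$$\|W\|_\sharp^*=\max\Big\{\|W\|,\ \sqrt{\tfrac M{\mu r}}\max_l\|U^\top We_l\|,\ \sqrt{\tfrac M{\mu r}}\max_k\|e_k^\top WV\|\Big\}.\tag{8}$$

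**Lemma 2.** *For every $X\in\mathcal B$:*

*(a) $\|E_0\|_*\le y$, $\ \|E_\times\|_F^2\le2\beta^2\sigma_*y$, and $\|E-R\|_F\le3\beta^{-1}\|E_\times\|_F$.*

*(b) $\|E-R\|_\sharp\le3y$, $\ \|R_\times\|_*\lesssim\beta^{-1}\mathcal E$, and $\|R\|_*\lesssim\tau\beta^{-3}\mathcal E$.*

*(c) If a set $\Gamma$ has at most $\omega m_2$ entries per row and $\omega m_1$ per column, then $\|\mathcal P_\Gamma E\|_1\lesssim\omega\bar m\,\tau\beta^{-3}\mathcal E$.*

*(d) $\|E\|_F\lesssim(\tau\beta^{-3}+\sqrt M)\,\mathcal E$.*

*Proof.* Expanding $E_\times$ entry by entry gives $\|E_0\|_*\le\mu r\|E_\times\|_1/(\beta^2\bar m)\le y$ and
$$\sum_l\|E_1e_l\|\le\beta^{-1}\sqrt{\tfrac{\mu r}{m_1}}\,\|E_\times\|_1,\qquad\sum_k\|e_k^\top E_2\|\le\beta^{-1}\sqrt{\tfrac{\mu r}{m_2}}\,\|E_\times\|_1.\tag{9}$$
The second bound in (a) follows from $\|E\|_\infty\le2\zeta\le2\tau\sigma_*/\bar m$. The third follows from (7).

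The first bound in (b) follows from (7) and (9). For the second, every matrix $A$ satisfies
$$\|A\|_*\le\sum_j\min\{\sigma_j(A),a\}+\|A\|_F^2/a.$$
Apply this to the two terms of $R_\times=P_IR+P_{I^c}RP_J$. Their singular values are dominated by those of $R$, so $\|R_\times\|_*\le2\rho+\|R_\times\|_F^2/a$. By (a), $\|R_\times\|_F^2\le16\beta^{-2}\|E_\times\|_F^2\le32\sigma_*y$, which gives the second bound. For the third, $\|R\|\lesssim\beta^{-1}\zeta\bar m\lesssim\tau\beta^{-2}a$ and $\|R\|_*\le\max\{1,\|R\|/a\}\rho$.

For (c), a sign matrix supported on $\Gamma$ has spectral norm at most $\omega\bar m$. Thus $R-UE_0V^\top$ contributes at most $\omega\bar m(\|R\|_*+y)$. By (9), the term $UE_1$ contributes at most $\omega m_1\sqrt{\mu r/m_1}\sum_l\|E_1e_l\|\le\omega\bar my$. The term $E_2V^\top$ obeys the same bound.

Finally, (7) and (9) give $\|E-R\|_F\le(1+2\sqrt M)y$. Together with (b), this proves (d). ∎

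**Lemma 3.** *There are universal $c_2,C_2>0$ such that $\langle\Lambda,E\rangle\ge c_2\beta\rho-C_2y$ for all $X\in\mathcal B$ and $\Lambda\in\partial F_a(X)$.*

*Proof.* **Part 1: the trailing singular values of $X$ control $\rho$.** Consider
$$\mathbf M=\begin{pmatrix}\tilde U^\top\\ \mathrm{Id}-U\tilde U^\top\end{pmatrix}X\begin{pmatrix}\tilde V&\mathrm{Id}-\tilde VV^\top\end{pmatrix}=\begin{pmatrix}\Sigma+E_0&M_{12}\\ M_{21}&R\end{pmatrix},$$
where $M_{12}=E_1(\mathrm{Id}-\tilde VV^\top)$ and $M_{21}=(\mathrm{Id}-U\tilde U^\top)E_2$. We have $\sigma_j(\mathbf M)\lesssim\beta^{-1}\sigma_j(X)$. By Lemma 2(a), both $\|M_{12}\|_F^2$ and $\|M_{21}\|_F^2$ are $O(\sigma_*y)$.

Obtain $N_{12},N_{21}$ from $M_{12},M_{21}$ by deleting the singular values above $\sigma_*$. The deleted parts have nuclear norm $O(y)$, and so does $N_{21}\Sigma^{-1}N_{12}$. Hence $\|\mathbf M-\mathbf M_0\|_*\lesssim y$ for
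$$\mathbf M_0=\begin{pmatrix}\mathrm{Id}&0\\ N_{21}\Sigma^{-1}&\mathrm{Id}\end{pmatrix}\begin{pmatrix}\Sigma&0\\0&R\end{pmatrix}\begin{pmatrix}\mathrm{Id}&\Sigma^{-1}N_{12}\\0&\mathrm{Id}\end{pmatrix}.$$
The outer factors have inverses of norm at most $2$. Therefore $4\sigma_{r+j}(\mathbf M_0)\ge\min\{\sigma_j(R),a\}$ for every $j$.

Mirsky's inequality states that $\sum_j|\sigma_j(\mathbf M)-\sigma_j(\mathbf M_0)|\le\|\mathbf M-\mathbf M_0\|_*$. Since $\min\{\sigma_j(X),a\}\le2a\eta_j$, we obtain
$$\beta\rho\lesssim a\sum_{j>r}\eta_j+y.\tag{10}$$

**Part 2: comparison with a skeleton.** Let $B=\tilde V\Sigma^{-1/2}$, $C=\tilde U\Sigma^{-1/2}$, $Z=BC^\top$ and $z=1/(\beta\sigma_*)$. Then $\|B\|\|C\|\le z$, $az=1/12$ and $L_0ZL_0=L_0$. Substituting $L_0=X-E$ gives
$$E=(X-XZX)+EZX+XZE-EZE.\tag{11}$$
Since $C^\top XB-\mathrm{Id}=\Sigma^{-1/2}E_0\Sigma^{-1/2}$, Lemma 1 and (10) yield
$$\langle\Lambda,X-XZX\rangle\ge c\beta\rho-O(y).$$
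Since $Z=P_JZP_I$ and $\|\Lambda\|\le1$, we also have $|\langle\Lambda,EZE\rangle|\le z\|E_\times\|_F^2\le2y$.

For the term $EZX$, put $T=\Lambda X^\top=\sum_ja\eta_jp_jp_j^\top$ and $P^\perp=\mathrm{Id}-UU^\top$. Then
$$\langle\Lambda,EZX\rangle=\langle UU^\top TZ^\top,E_\times\rangle+\langle P^\perp T,E_\times Z\rangle.$$
As $\|T\|\le a$, each entry of $UU^\top TZ^\top$ is at most $a\beta^{-3/2}\mu r/(\sigma_*\bar m)$ in absolute value. So the first inner product has absolute value at most $y$.

For the second, $T^2\preceq\psi(XX^\top)$ with the concave function $\psi(t)=\min\{t,a^2\}$. Apply Jensen's inequality $w^\top\psi(XX^\top)w\le\psi(w^\top XX^\top w)$ along an orthonormal eigenbasis of $P^\perp XX^\top P^\perp$ in the range of $P^\perp$. This gives
$$\|P^\perp T\|_F^2\le\sum_j\min\{\sigma_j(P^\perp X),a\}^2.$$
By (7), $P^\perp X=P^\perp(R+E_2V^\top)$, so $\sigma_{2j-1}(P^\perp X)\le\sigma_j(R)+\sigma_j(E_2)$. Hence
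$$\|P^\perp T\|_F^2\le4a\rho+4\|E_2\|_F^2\lesssim a(\rho+y).$$
Also $\|E_\times Z\|_F^2\le z^2\|E_\times\|_F^2\lesssim\beta y/a$. Consequently
$$|\langle\Lambda,EZX\rangle|\lesssim y+\sqrt{\beta\rho\,y}.$$
By transposition the same bound holds for $XZE$. Insert these estimates in (11) and absorb the square root by the arithmetic–geometric mean inequality. ∎

**Lemma 4** (Sampling). *Let $pm\ge\log d$, and fix a $1$-Lipschitz function $h$ with $h(0)=0$. With probability at least $1-1/d$, all $A$ with $\|A\|_\sharp\le1$ satisfy*
$$\sum_{(k,l)\in\mathrm{cross}}h(A_{kl})\le\frac1p\sum_{(k,l)\in\Omega_0}h(A_{kl})+20\sqrt{\frac{M\log d}p}.$$

*Proof.* Let $D$ be the supremum of $|p\sum_{\mathrm{cross}}h(A_{kl})-\sum_{\Omega_0}h(A_{kl})|$ over $\|A\|_\sharp\le1$. Let $W$ have independent random signs on $\Omega_0$ and zeros elsewhere. Symmetrization and the contraction principle [26, Lemma 6.3 and Theorem 4.12] give
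$$\mathbb E e^{\theta D/4}\le\mathbb Ee^{\theta\|W\|_\sharp^*}\qquad(\theta>0).$$

By (8), $\|W\|_\sharp^*$ is the largest of $d+1$ spectral norms of sums of independent centered matrices. In each sum the two dimensions total at most $d$, the summands have norm at most $\sqrt{M/m}$, and the matrix variance is at most $pM$. For $\theta\sqrt{M/m}\le1$, the matrix Bernstein bound [27, Lemmas 3.4 and 6.7] shows that each such norm $N$ satisfies $\mathbb Ee^{\theta N}\le d\,e^{\theta^2pM}$.

Take $\theta=\sqrt{\log d/(pM)}$. Then $\mathbb Ee^{\theta D/4}\le d^4$. Markov's inequality gives $D\le20\sqrt{pM\log d}$ with probability at least $1-1/d$. ∎

### A.2 Proof of Theorem 1

Write the compact SVD $A=U_A\Sigma_AV_A^\top$. Let $B=V_A\Sigma_A^{-1/2}$ and $C=U_A\Sigma_A^{-1/2}$, padded with zero rows outside $J$ and $I$. Then $\|B\|\|C\|=1/\sigma_r(A)$. If $X$ agrees with $L_0$ on the cross, then $XB=L_0B$, $C^\top X=C^\top L_0$ and $C^\top XB=\mathrm{Id}$.

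Any matrix $X'$ of rank at most $r$ with $C^\top X'B=\mathrm{Id}$ satisfies $X'BC^\top X'=X'$, because the columns of $X'B$ span its column space. Applied to $L_0$, this gives $XBC^\top X=L_0$. Applied to $X$, it shows that $X\ne L_0$ forces $\operatorname{rank}X>r$. The displayed inequality of the theorem now follows from Lemma 1.

That inequality excludes every stationary point $X\neq L_0$. It also shows that the Lipschitz function $t\mapsto F_a(L_0+t(X-L_0))$ has a positive right derivative for $t>0$. Hence $L_0$ is the unique minimizer. ∎

To see that the range of $a$ is sharp, take $L_0=X_b(b^2)$, for which $\sigma_r(A)=1$. For $x\le b^2$, the singular values of $X_b(x)$ satisfy
$$\sigma_1\sigma_2=b^2-x,\qquad\sigma_1-\sigma_2=|1+x|,\qquad\sigma_1+\sigma_2=\sqrt{(1-x)^2+4b^2}.\tag{12}$$
The left derivative of $(a+\sigma_1)(a+\sigma_2)$ at $x=b^2$ is $a\frac{b^2-1}{b^2+1}-1$. For $a>1$ and large $b$ it is positive, so $L_0$ is not even a local minimizer.

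### A.3 Proof of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Work on the event of Lemma 4 for $h(x)=|x|$. By homogeneity, the inequality there holds for every $A$ once its last term is multiplied by $\|A\|_\sharp$.

Take $A=E-R+R_\times$. It agrees with $E$ on the cross, and $\|A\|_\sharp\lesssim\beta^{-1}\mathcal E$ by Lemma 2(b). Multiplying the inequality by $\tau/(\beta^2\bar m)$ and using $\Omega_0\subseteq\Omega$, we get
$$y\le\frac\lambda{C_1}\|\mathcal P_\Omega E\|_1+C\tau\beta^{-3}\sqrt{\frac{\log d}{pm}}\ \mathcal E .$$
Choose $C_1=4(C_2+c_2)$, and then choose $C_0$ large. By Lemma 3 and (4),
$$\langle\Lambda,E\rangle+\frac\lambda4\|\mathcal P_\Omega E\|_1\ge\frac{c_2}2\,\mathcal E\qquad\text{for all }X\in\mathcal B,\ \Lambda\in\partial F_a(X).\tag{13}$$

A subgradient of $Q$ has the form $G=\Lambda+\lambda W$, where $W$ is supported on $\Omega$ and $W_{kl}\in\partial g(X_{kl}-Y_{kl})\subseteq[-1,1]$.

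Consider an uncorrupted entry with $|\Xi_{kl}|<|E_{kl}|/2$. There $X_{kl}-Y_{kl}$ has the sign of $E_{kl}$ and magnitude at most $3\zeta\le a_2$. Since $g'\ge1/4$ on $(0,a_2]$, we get $W_{kl}E_{kl}\ge|E_{kl}|/4$. At every other entry, $W_{kl}E_{kl}\ge-|E_{kl}|$. Hence
$$\langle W,E\rangle\ge\tfrac14\|\mathcal P_\Omega E\|_1-\tfrac54\|\mathcal P_{\tilde\Omega}E\|_1-\tfrac52\|\mathcal P_\Omega\Xi\|_1 .$$

Lemma 2(c) with $\omega=\alpha p$ gives $\lambda\|\mathcal P_{\tilde\Omega}E\|_1\lesssim\alpha\tau^2\beta^{-5}\mathcal E$. For small $c_0$, (13) therefore yields
$$\langle G,E\rangle\ge\frac{c_2}4\mathcal E-3\lambda\|\mathcal P_\Omega\Xi\|_1.$$

Condition (4) implies $\tau\beta^{-3}\lesssim\sqrt m$, so Lemma 2(d) gives $\|E\|_F\lesssim\sqrt d\,\mathcal E$. Lemma 2(c) with $\omega=1$ gives $\|E\|_1\lesssim\bar m\tau\beta^{-3}\mathcal E$. This proves (5).

At a stationary point, some subgradient has $\langle G,E\rangle\le0$. This proves (ii), and for $\Xi=0$ it forces $E=0$. Since $Q$ attains its minimum on $\mathcal B$, a stationary point exists, and (i) follows. ∎

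**Proof of Corollary 1.** Put $\gamma=c_1/\sqrt d$. By (4), every subgradient satisfies $\|G\|_F\le\sqrt m+\lambda\bar m\le K$, where $K=Cd$ and we may assume $K\ge2\gamma$.

For Algorithm 2, let $r_t=2\zeta\bar m(1-\gamma^2/K^2)^{t/2}$ and $s_t=\gamma r_t/K^2$. Suppose $x=\|X^t-L_0\|_F\le r_t$, which holds at $t=0$. Clipping is nonexpansive and fixes $L_0$, so (5) gives
$$\|X^{t+1}-L_0\|_F^2\le x^2-2s_t\gamma x+s_t^2K^2.$$
The right side is convex in $x$ and is at most $r_{t+1}^2$ at both $x=0$ and $x=r_t$. Induction gives the claim, because $K^2/\gamma^2\lesssim d^3$.

For Algorithm 1, $\nabla H$ has Lipschitz constant $\ell=1/a+2\lambda/a_2$. Since $a\le\sigma_*\le\zeta\bar m$, we have $\ell\lesssim d/a$. Put $D_t=\nabla H(X^t)-\nabla H(X^{t+1})$. Optimality of $X^{t+1}$, together with convexity and smoothness of $H$, gives
$$Q(X^t)-Q(X^{t+1})\ge\|D_t\|_F^2/(2\ell).$$
Optimality also provides $G\in\partial Q(X^{t+1})$ with $\langle G,X^{t+1}-L_0\rangle\le\langle D_t,X^{t+1}-L_0\rangle$. By (5), either $X^{t+1}=L_0$ or $\|D_t\|_F\ge\gamma$.

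The oscillation of $Q$ on $\mathcal B$ is at most $2K\zeta\bar m\lesssim d\,\tau a/\beta\lesssim d^{3/2}a$. So the second alternative occurs $O(d^{7/2})$ times. Once $L_0$ is reached the iterates stay there, because $Q$ does not increase and $L_0$ is its unique minimizer. ∎

### A.4 Proof of Theorem 3

In this proof, implicit constants may depend on $(\tau,\beta,\nu)$. Put $\delta=\alpha+(pm)^{-1/2}$, and let $\lambda$ be as in Theorem 2. Each of the following fails with probability at most $1/d$:

- inequality (13);
- the bound $\|\Xi\|_\infty\le\lambda_2/8$;
- the bound $\|\mathcal P_\Omega\Xi\|_\sharp^*\lesssim\sigma\sqrt{pM\log d}\lesssim\lambda_2p\bar m\delta$.

For the last one, condition on $\Omega$. The $d+1$ matrices in (8) are then Gaussian series of variance at most $v=\sigma^2\nu pM$. Each has norm above $t$ with probability at most $d\,e^{-t^2/(2v)}$ [27, Theorem 1.5].

Let $(X,S)$ be stationary and $W=\mathcal P_\Omega(Y-X-S)$. Then $W_{kl}\in\lambda_2\partial g(S_{kl})$ on $\Omega$, and $\lambda_1\langle\Lambda,E\rangle\le\langle W,E\rangle$ for some $\Lambda\in\partial F_a(X)$. Put $\chi(x)=\min\{x^2,\lambda_2|x|/8\}$. We examine each observed entry, omitting indices.

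- At an uncorrupted entry with $S=0$, we have $(W-\Xi)E=-E^2$.
- At an uncorrupted entry with $S\ne0$, the numbers $W$ and $S$ have the same sign and sum to $\Xi-E$. Thus $|S|\le a_2$, so $|W|\ge\lambda_2/4$ and $E$ has the sign opposite to $W$. Hence $(W-\Xi)E\le-\lambda_2|E|/8$.
- At a corrupted entry, $(W-\Xi)E\le\frac98\lambda_2|E|\le-\chi(E)+\frac54\lambda_2|E|$.

Summing and using Lemma 2(b),(c), we obtain
$$\lambda_1\langle\Lambda,E\rangle+\sum_\Omega\chi(E_{kl})\le\langle\mathcal P_\Omega\Xi,E\rangle+\tfrac54\lambda_2\|\mathcal P_{\tilde\Omega}E\|_1\lesssim\lambda_2p\bar m\delta\,\mathcal E .$$
Choose $K_1$ so large that this upper bound is at most $c_2\lambda_1\mathcal E/4$. Put $t_0=\lambda_1\lambda/4\lesssim\lambda_2\delta$. For large $K_0$ we have $t_0\le\lambda_2/16$, and then $t_0|x|\le\chi(x)/2+t_0^2/2$ for all $x$. By (13),
$$\frac{c_2}4\lambda_1\mathcal E+\frac12\sum_\Omega\chi(E_{kl})\le\frac12t_0^2|\Omega|\lesssim\lambda_2^2\delta^2p\bar m^2 .$$

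Hence $\|R\|_*$ and $\|E\|_\sharp$ are at most a deterministic number $t\asymp\lambda_2\delta\bar m$. Since $x^2\le\chi(x)\max\{1,16\zeta/\lambda_2\}$ for $|x|\le2\zeta$, we also get
$$\|\mathcal P_\Omega E\|_F^2\lesssim\lambda_2(\lambda_2+\zeta)\delta^2p\bar m^2.$$

Apply Lemma 4 once more, with $h(x)=\min\{t^2x^2,4\zeta^2\}/(4\zeta t)$ and $A=E/t$. Outside a further event of probability $1/d$,
$$\|E_\times\|_F^2\le\frac{\|\mathcal P_\Omega E\|_F^2}p+80\zeta t\sqrt{\frac{M\log d}p}\lesssim\sigma(\sigma\vee\zeta)\,\delta^2\bar m^2\log d .$$
Finally, Lemma 2(a) gives $\|E\|_F\le t+3\beta^{-1}\|E_\times\|_F$, which proves the theorem. ∎

### A.5 Proof of Theorems 4, 5 and 6

**Proof of Theorem 4.** Let $x$ be the mean of $\hat L$ over $I^c\times J^c$. Averaging over sign changes shows that setting rows or columns to zero cannot increase $\mathcal R$. Averaging over permutations cannot increase it either. Hence
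$$\mathcal R(|x|\mathbf 1_{K\times K'})\le\mathcal R(\hat L)\qquad\text{whenever }|K|\le|I^c|,\ |K'|\le|J^c|.$$

The matrix $X_0=\mathbf 1_{I\times J}+5\cdot\mathbf 1_{I\times J^c}+5\cdot\mathbf 1_{I^c\times J}$ lies in $\mathcal B$ and fits the data exactly. If $|x|>11$, convexity gives
$$\mathcal R(X_0)\le\frac{11}{|x|}\mathcal R(\hat L)+\Big(1-\frac{11}{|x|}\Big)\mathcal R(0)<\mathcal R(\hat L),$$
contradicting optimality. So $|x|\le11$, whereas $L_0$ equals $25$ on $I^c\times J^c$. Thus $\|\hat L-L_0\|_F\ge14\sqrt{|I^c||J^c|}$, while $\|L_0\|_F\le26\sqrt{|I^c||J^c|}$. ∎

**Proof of Theorem 5.** We use the following observation. If a continuous function $\varphi$ on a compact interval has $\varphi(x_1)\le\varphi(x_2)$ for some $x_1<x_2$, then it has a local minimizer strictly to the left of $x_2$.

(i) By the observation, the objective is strictly decreasing on $[-b^2,b^2]$. Let $s>t\ge2$, and choose $x=-1\pm(s-t)$ and $b^2=st+x$. For either sign, $b\ge1$ and $|x|\le b^2$.

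By (12), $X_b(x)$ has singular values $s$ and $t$, while both singular values of $X_b(-1)$ equal $\sqrt{st\pm(s-t)}$. Comparing the two points gives
$$2f\big(\sqrt{s(t-1)}\big)<f(s)+f(t)<2f\big(\sqrt{s(t+1)}\big).$$
Taking $(s,t)=(w^2,2)$ on the left and $(s,t)=(4w^2,3)$ on the right, we get for $w\ge2$
$$f(w^2)-f(2)>2\,[f(w)-f(2)],\qquad f(4w^2)-f(3)<2\,[f(4w)-f(3)].$$
The first inequality at $w=2$ gives $f(4)>f(2)$. Iterating along $w=2^{2^n}$ and using monotonicity yields $f(t)\asymp\log t$.

(ii) Choose $b\in\{10,100\}$ with $a\notin(b/2,2b)$. Let $\varphi(x)=\sum_j\sigma_j/(a+\sigma_j)$, evaluated at $X_b(x)$.

If $a\ge2b$, then $\sigma_1+\sigma_2\le2.1b$ at $x=0$, and concavity gives
$$\varphi(0)\le\frac{2.1b}{a+1.05b}<\frac{10b}{a+10b}\le\varphi(b^2).$$

If $a\le b/2$, then (12) gives $\sigma_2\ge b-\frac12$ at $x=0$. At $x=-b^2$ we have $\sigma_1\ge b^2$ and $\sigma_1\sigma_2=2b^2$, so $\sigma_2\le2$. Therefore
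$$2-\varphi(0)\le\frac{2a}{a+b-\frac12}<\frac a{a+2}\le2-\varphi(-b^2).$$

In both cases $\varphi$ has a local minimizer other than $b^2$ on $[-\zeta,\zeta]$. The penalty is a sum over the two diagonal blocks. Combining this point with a minimizer for the other block proves the claim. ∎

**Proof of Theorem 6.** Theorem 1 shows that (i) implies (ii). Conversely, after transposing if necessary, suppose that every row has a missing entry.

Choose an inclusion-minimal set $K$ of columns such that every row has a missing entry in $K$. No column is empty, so $k=|K|\ge2$. By minimality, for each $l\in K$ there is a row $i(l)$ whose only missing entry within $K$ lies in column $l$.

Let $L_0=\mathbf 1v^\top$, where $v$ equals $1$ on $K$ and $\varepsilon\in(0,1)$ elsewhere. Let $\zeta=k$. For any completion $X$, the submatrix on the rows $i(l)$ and the columns $K$ has the form $\mathbf 1\mathbf 1^\top-\operatorname{diag}(w)$. The matrix $L_0$ has $w=0$. Let $\mathcal N$ be the compact set of completions in $\mathcal B$ with all $w_l\ge1/2$.

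If $X\in\mathcal N$ has some $w_l=1/2$, then
$$\big|\det\big(\mathbf 1\mathbf 1^\top-\operatorname{diag}(w)\big)\big|=\prod_lw_l\cdot\Big|1-\sum_l\frac1{w_l}\Big|\ge2^{-k}.$$
Such an $X$ therefore satisfies $a^ke^{F_a(X)/a}\ge\prod_{j\le k}\sigma_j(X)\ge2^{-k}$.

Now form $X^*$ from $L_0$ by changing, in each row, one missing entry within $K$ to $1-k$. Then $X^*\in\mathcal N$, with all $w_l=k$. Its columns in $K$ sum to zero, and its other columns equal $\varepsilon\mathbf 1$. Thus $\operatorname{rank}X^*\le k$ and $\sigma_k(X^*)\le\varepsilon\bar m$. For all sufficiently small $\varepsilon$ and $a$,
$$a^ke^{F_a(X^*)/a}\le(a+k\bar m)^{k-1}(a+\varepsilon\bar m)<2^{-k}.$$
A minimizer of $F_a$ on $\mathcal N$ consequently has all $w_l>1/2$. It is a local minimizer among all completions in $\mathcal B$, and it differs from $L_0$. ∎

## References

[1] K. Zhao, H. Zhang, J. Wang, Y. Lou. Transformed $\ell_1$ regularizations for robust principal component analysis: Toward a fine-grained understanding. arXiv:2510.03624, 2025.

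[2] E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[3] O. Klopp, K. Lounici, A. Tsybakov. Robust matrix completion. *Probab. Theory Related Fields*, 2017.

[4] S. Zhang, P. Yin, J. Xin. Transformed Schatten-1 iterative thresholding algorithms for low rank matrix completion. *Commun. Math. Sci.*, 2017.

[5] M. Fazel, H. Hindi, S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *American Control Conference*, 2003.

[6] K. Mohan, M. Fazel. Reweighted nuclear norm minimization with application to system identification. *American Control Conference*, 2010.

[7] M.-C. Yue, A. M.-C. So. A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery. *Appl. Comput. Harmon. Anal.*, 2016.

[8] P.-L. Loh, M. Wainwright. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.*, 2015.

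[9] H. Gui, J. Han, Q. Gu. Towards faster rates and oracle property for low-rank matrix estimation. *ICML*, 2016.

[10] C. Kümmerle, C. Mayrink Verdun. A scalable second order method for ill-conditioned matrix completion from few samples. *ICML*, 2021.

[11] G. Liu, Q. Liu, X.-T. Yuan, M. Wang. Matrix completion with deterministic sampling: Theories and methods. arXiv:1805.02313.

[12] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, B. Hassibi. Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm. *IEEE Trans. Inform. Theory*, 2015.

[13] B. Xin, Y. Wang, W. Gao, D. Wipf. Exploring algorithmic limits of matrix rank minimization under affine constraints. *IEEE Trans. Signal Process.*, 2016.

[14] S. Goreinov, E. Tyrtyshnikov, N. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 1997.

[15] T. Cai, T. T. Cai, A. Zhang. Structured matrix completion with applications to genomic data integration. *J. Amer. Statist. Assoc.*, 2016.

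[16] H. Cai, L. Huang, P. Li, D. Needell. Matrix completion with cross-concentrated sampling: Bridging uniform sampling and CUR sampling. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2023.

[17] S. Athey, M. Bayati, N. Doudchenko, G. Imbens, K. Khosravi. Matrix completion methods for causal panel data models. *J. Amer. Statist. Assoc.*, 2021.

[18] R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *ICML*, 2017.

[19] T. Wang, K. Wei. Leave-one-out analysis for nonconvex robust matrix completion with general thresholding functions. arXiv:2407.19446.

[20] E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.

[21] R. Salakhutdinov, N. Srebro. Collaborative filtering in a non-uniform world: Learning with the weighted trace norm. *NeurIPS*, 2010.

[22] J. Wang, R. K. W. Wong, X. Mao, K. C. G. Chan. Matrix completion with model-free weighting. arXiv:2106.05850.

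[23] A. S. Lewis. The convex analysis of unitarily invariant matrix functions. *J. Convex Anal.*, 1995.

[24] T. Pham Dinh, H. A. Le Thi. Convex analysis approach to d.c. programming: Theory, algorithms and applications. *Acta Math. Vietnam.*, 1997.

[25] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Math. Program.*, 1977.

[26] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[27] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
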